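# Beyond Arm-Local Improvement: The Achievable Regret of Multi-Fidelity Bandits with Shared Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity multi-armed bandits (MF-MAB) with improving proxies, cheap feedback becomes more accurate with use. The existing model assumes that each arm's proxy improves separately and at a known rate. A fine-tuned simulator or language-model judge, however, is shared by all arms, and its rate of improvement is rarely known. We allow any query to improve any source, and we let the mismatch certificate be an unknown member of a family, requiring only that the family agree on how the sources of each arm rank in accuracy. Our main theorem characterizes all achievable regret guarantees up to logarithmic factors: a guarantee is achievable exactly when a non-adaptive covering problem is feasible. For known similarity-based transfer, the minimax regret is given by a truncated capacity of the transfer kernel. For an unknown learning curve and unknown uniform transfer, we obtain the whole regret frontier in closed form. With cost ratio $\lambda$ and a large budget, not knowing the certificate costs a factor $\Theta(\lambda^{1/3})$ for arm-local proxies. The factor falls to $\widetilde\Theta(\lambda^{1/4})$ once a $1/K$ fraction of training transfers between the $K$ arms.

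## 1 Introduction

A multi-fidelity bandit learner can evaluate an arm through several sources that differ in cost and bias (Kandasamy et al., 2016). A prompt policy, for instance, can be scored by an inexpensive judge or by an expensive verifier. Lu et al. (2026) observed that such a judge can improve while it is used. They modeled the improvement by a cumulative mismatch certificate and proposed TACC, an optimistic algorithm that delays escalation when the certificate is about to tighten.

Their analysis has three restrictions, which they list as open directions: there is a single proxy fidelity, its certificate is known, and querying an arm improves the proxy for that arm alone. Lifting the last restriction changes the problem. Under shared fine-tuning, queries to the best arm train the proxy at no regret, and an arm known to be poor may be worth querying because it improves the proxy elsewhere. The learner must decide where to train as well as what to measure.

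We study the three directions together. With an unknown certificate, a better guarantee for fast-improving proxies can force a worse one for slow proxies. We therefore assign a desired regret bound to every certificate in a family and ask whether one policy can meet all the bounds. We show that, up to logarithms, the answer is decided by a covering problem in which the learner observes nothing.

**Contributions.**

1. In Section 3, we formulate MF-MAB with shared improvement. The model allows any number of fidelities, transfer across arms, and calibration of proxies by high-fidelity labels.
2. In Section 4, we define covering plans and propose Nested Elimination with Replay (NER), which turns them into a policy.
3. In Section 5.1, we prove that coverability is necessary up to a constant and sufficient up to logarithms. This also gives the minimax regret of every known certificate.
4. In Sections 5.2 and 5.3, we solve the covering problem for similarity kernels and for unknown learning curves. In the arm-local model, the resulting frontier is tight up to absolute constants.

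## 2 Related Work

**Multi-fidelity bandits and evolving sources.** Kandasamy et al. (2016), Wang et al. (2023) and Poiani et al. (2024) assume fixed, known bias bounds. Lu et al. (2026) prove an upper bound for known, arm-local, improving certificates, and give no lower bound. Fiegel et al. (2020) adapt to unknown biases under simple regret. Graph-triggered bandits (Genalti et al., 2024) also couple the arms, but there the rewards evolve. Here the targets are fixed and the feedback evolves.

**Covering and adaptation.** The closest characterization is that of Kocák and Carpentier (2023) for a known feedback graph. We borrow their device of charging $\varepsilon$ for a query inside a set of contenders and $1$ for a query outside it. In our problem, queries change the bias of future observations, and the covering constraints may be nonlinear and unknown. We describe adaptation through regret frontiers, following Lattimore (2015) and Hadiji (2019).

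**Corrupted feedback.** A cumulative certificate resembles a corruption budget. Fully shared improvement corresponds to corruption chosen before the action (Lykouris et al., 2018; Gupta et al., 2019). Arm-local improvement corresponds to attacks chosen after it, where an unknown budget is costly (Wang et al., 2024) and verification helps (Rangi et al., 2022). Our nested active sets follow Lepski (1990) and Lykouris et al. (2018), and our random sampling within epochs follows Gupta et al. (2019).

## 3 Problem Setup

There are $K\ge2$ arms with target means $\mu_k\in[0,1]$, an optimal arm $k^\star$, and gaps $\Delta_k=\mu_{k^\star}-\mu_k$. A *source* is a pair $a=(k,m)\in\mathcal A=[K]\times[M]$ of an arm and a fidelity. Its cost is $\lambda_a\in[1,\Lambda/2]$, where $\Lambda$ is the budget.

In round $t$, each source $a=(k,m)$ has a mismatch $b_{t,a}$ determined by the earlier queries and observations, with $\mu_k+b_{t,a}\in[0,1]$. The learner selects $a_t=(I_t,m_t)$, possibly at random, and observes
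$$Y_t=\mu_{I_t}+b_{t,a_t}+\eta_t,$$
where $\eta_t$ is conditionally zero-mean and $1$-sub-Gaussian. The interaction is defined for all $t$. Let $N_t\in\mathbb N^{\mathcal A}$ be the query counts and $C_t$ the total cost after round $t$. We use the expected cost-weighted pseudo-regret
$$R(\Lambda)=\mathbb E\sum_{t:\,C_t\le\Lambda}\lambda_{a_t}\Delta_{I_t}.$$

A *learning curve* is a nondecreasing function $U:[0,\infty)\to[0,\infty)$ with $U(n)/n$ nonincreasing. We write $\bar U(n)=U(1+n)/(1+n)$. This function is continuous and nonincreasing.

**Assumption 3.1 (Shared mismatch certificate).** A certificate $c$ gives each source $a$:

- a coordinatewise nonincreasing function $B_a:\mathbb N^{\mathcal A}\to[0,\infty)$;
- a weight vector $w_a\in[0,1]^{\mathcal A}$ with $w_a(a)=1$;
- a learning curve $U_a$.

An instance satisfies $c$ if, along every history and for all $a$ and $t$,
$$\sum_{s\le t}w_a(a_s)\bigl(|b_{s,a}|-B_a(N_{s-1})\bigr)_+\le U_a(w_a\cdot N_t).\tag{1}$$

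We call $w_a\cdot N_t$ the *training clock* of source $a$. A query of $a'$ advances it by $w_a(a')$. The mismatch bound associated with a count vector $x$ is
$$\beta^c_a(x)=\max\{B_a(x),\ \bar U_a(w_a\cdot x)\}.$$

**Remark 3.2 (Relation to earlier models).** Constant $B_a$ and $U_a=0$ give static MF-MAB, and $B_a=U_a=0$ gives an exact source. With $B_a=0$ and $w_a$ the indicator of $a$, condition (1) is the certificate of Lu et al. (2026), with $U_a(n)$ equal to $n$ times their selected-average bound, linearly interpolated. Putting weight $1$ on all low-fidelity sources gives global fine-tuning. Weights on high-fidelity sources describe calibration by verified labels. The term $B_a$ allows nonlinear transfer, such as ridge-regression confidence widths. The actual mismatch need not be monotone.

The learner knows a family $\mathcal C$, possibly infinite, and the instance satisfies some unknown $c\in\mathcal C$.

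**Assumption 3.3 (Common ranking).** For every arm $k$ and count vector $x$, the sources of arm $k$ can be ordered so that $\beta_a^c(x)$ is nondecreasing along the order for all $c\in\mathcal C$ simultaneously.

This holds for every family with one proxy fidelity and an exact verifier, and for every family with a common hierarchy of fidelities. It also holds for any single known certificate, hierarchical or not.

## 4 Algorithm

### 4.1 Covering plans

Throughout, $\varepsilon$ ranges over $\{1/2,1/4,\dots\}$ and $S$ over sets of at least two arms. Let $\mathrm{cost}_A(x)$ be the cost of the queries in $x$ on the arms in $A$, and let $\mathrm{cost}(x)$ be the total cost. We say that $x$ *$\varepsilon$-resolves* arm $k$ under $c$ if
$$\sum_{m:\ \beta^c_{k,m}(x)\le\varepsilon}x_{k,m}\ \ge\ \varepsilon^{-2}.\tag{2}$$
Increasing $x$ preserves this property.

A *specification* is a function $\rho(c,S,\varepsilon)\ge0$. It states the regret we accept when the certificate is $c$ and the arms in $S$ compete at scale $\varepsilon$. Put
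$$\rho_0(S,\varepsilon)=\inf_{c\in\mathcal C}\rho(c,S,\varepsilon).$$

**Definition 4.1 (Coverability).** The specification $\rho$ is *coverable* if for every $(S,\varepsilon)$, leader $i\in S$ and duration $D\in(0,\Lambda]$, there is a random count vector $X$, called a *plan*, such that:

- **(P1)** $\mathrm{cost}(X)\le D$ almost surely.
- **(P2)** $\varepsilon\,\mathrm{cost}_{S\setminus\{i\}}(X)+\mathrm{cost}_{[K]\setminus S}(X)\le\rho_0(S,\varepsilon)$ almost surely.
- **(P3)** For each $k\in S$ and each $c\in\mathcal C$ with $\rho(c,S,\varepsilon)\le\varepsilon D$, the plan $\varepsilon$-resolves $k$ under $c$ with probability at least $1/2$.

If no certificate qualifies in (P3), we take $X=0$.

Training on the leader consumes only duration. All other queries are charged against the *smallest* bound in the specification, because a proxy with no mismatch satisfies every certificate.

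### 4.2 Arm and fidelity selection

Set $J=\lfloor\log_2\Lambda\rfloor$ and $\ell=\lceil3\log_2(2K\Lambda)\rceil$. NER maintains an active set $S_j$ for each candidate regret level $2^j$.

Two difficulties arise. First, sets whose level is too low may lose the best arm. Keeping the sets nested limits the regret that they cause. Second, the slack in (1) accumulates and can be spent on a later batch of measurements. NER therefore interleaves its measurements with a replay of a $1/J$ fraction of all past queries. This advances every training clock by a comparable fraction, without knowledge of the weights. Over $J$ epochs, replay multiplies the regret by only a constant.

**Algorithm 1: Nested Elimination with Replay (NER)**

*Input:* the budget, plans for a coverable specification, and the orders of Assumption 3.3.

Initialize $S_0=\dots=S_J=[K]$. For epochs $h=1,\dots,J$:

1. **Lead.** Choose an arm $i$ from the smallest nonempty set $S_j$.
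2. **Plan.** Call level $j$ *running* if $j<h$ and $|S_j|\ge2$. For each running level:
   - Put $\varepsilon_j=2^{j-h}$. Let $x^j$ be the sum of $\ell$ independent copies of the plan for $(S_j,\varepsilon_j,i,2^h)$.
   - For each $k\in S_j$, take the order for $(k,x^j)$ and its shortest initial segment containing at least $\varepsilon_j^{-2}$ queries of $x^j$. If this segment exists, let $a_{j,k}$ be its cheapest source.
3. **Train.** Let $x$ be $\sum_jx^j$ together with $\varepsilon_j^{-2}$ further queries of each $a_{j,k}$. If $x=0$, go to the next epoch. Otherwise execute $x$, and let $N$ be the total counts so far.
4. **Replay.** Put $y=x+N/J$ and $n=\lceil\|y\|_1\rceil$. Query $n$ sources drawn independently from $y/\|y\|_1$. Let $z=ny/\|y\|_1$. When $z_a>0$, set $\hat\mu_a=z_a^{-1}\sum_t\mathbf 1\{a_t=a\}Y_t$, summing over these $n$ rounds.
5. **Eliminate.** At each running level where all $a_{j,k}$ exist, remove $k$ from $S_j$ if
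$$\hat\mu_{a_{j,k}}<\max_{k'\in S_j}\hat\mu_{a_{j,k'}}-16\ell\varepsilon_j.$$
6. **Nest.** Replace each $S_j$ by $\bigcap_{j'\ge j}S_{j'}$.

After epoch $J$, keep querying an arm from the smallest nonempty set. The run is cut off whenever the budget is exhausted.

## 5 Theoretical Results

### 5.1 Main result

An *$(S,\varepsilon)$-instance* has gaps in $\{0,\varepsilon/2,\varepsilon\}$ on $S$ and gaps at least $1/2$ outside $S$.

**Theorem 5.1 (Achievable regret).** Let $\mathcal C$ be a family of certificates and $\rho$ a specification.

(i) Suppose that one policy has $R(\Lambda)\le\rho(c,S,\varepsilon)$ on every $(S,\varepsilon)$-instance satisfying $c$, for all $c$, $S$ and $\varepsilon$. Then $256\rho$ is coverable.

(ii) Suppose that $\rho$ is coverable and Assumption 3.3 holds. Then, on every instance satisfying any $c\in\mathcal C$, NER has $R(\Lambda)\le1000\,\ell^4\bar\rho$, where
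$$\bar\rho=\max\Bigl(\{1\}\cup\bigl\{\rho(c,S,\varepsilon):\ \varepsilon\ge1/\Lambda,\ \ \max_{k\in S}\Delta_k\le64\ell\varepsilon\bigr\}\Bigr).$$

In particular, worst-case targets $\rho(c)\ge1$ are simultaneously achievable if and only if they are coverable, up to the stated factors. These factors do not depend on $M$ or on the size of $\mathcal C$.

**Proof sketch.** For (i), run the policy without mismatch on an instance whose best arm is $i$, and use its query counts as the plan. If the plan leaves an arm unresolved, the proxy can hide a change that makes $i$ suboptimal. For (ii), every level with $2^j\ge\bar\rho$ keeps the best arm and halves its error in each epoch. The first such level controls the leader and all lower levels. Condition (P2) controls the remaining queries of the higher levels. Appendix B gives the full proof.

For a single certificate, let $R^\star(c)$ be the minimax regret when $c$ is known. With $\min\emptyset=\infty$, define
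$$V(S,\varepsilon)=\min\bigl\{\varepsilon\,\mathrm{cost}_S(x)+\mathrm{cost}_{[K]\setminus S}(x):\ x\ \varepsilon\text{-resolves every }k\in S\bigr\}.$$

**Corollary 5.2 (Known certificate).** Let $\Phi=\sup_{S,\varepsilon}\min\{\varepsilon\Lambda,V(S,\varepsilon)\}$. For every certificate,
$$\frac{\Phi}{512\,\ell}\le R^\star(c)\le2000\,\ell^4\Phi.$$

### 5.2 Known transfer between similar arms

For the rest of the section, assume $K\le\Lambda$ and consider two fidelities. The high fidelity is exact and costs $\lambda$. The low fidelity costs $1$ and has $B_a=0$ and a common learning curve $U$. The clock of arm $k$ is $(Wx^L)_k$, where $x^L$ is the vector of low-fidelity counts and $W\in[0,1]^{K\times K}$ has unit diagonal.

Put $\tau(\varepsilon)=\inf\{n\ge0:\bar U(n)\le\varepsilon\}$. Condition (2) becomes
$$x_k^H\ge\varepsilon^{-2},\qquad\text{or}\qquad (Wx^L)_k\ge\tau(\varepsilon)\ \text{ and }\ x_k^L+x_k^H\ge\varepsilon^{-2}.\tag{3}$$
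Define the truncated capacity
$$\mathrm{Cap}(\varepsilon)=\max_{y\in[0,\lambda\varepsilon^{-2}]^K}\Bigl\{2\|y\|_1-\frac{y^\top Wy}{\tau(\varepsilon)}\Bigr\},$$
where $1/\infty=0$, and $\mathrm{Cap}(\varepsilon)=0$ if $\tau(\varepsilon)=0$. The notation $\widetilde\Theta$ hides a factor $O(\ell^4)$ in each direction.

**Corollary 5.3 (Capacity formula).** Suppose that $W$ is symmetric and that, for a constant $\gamma\in(0,1]$, we have $W_{kl}\ge\gamma\min\{W_{kj},W_{jl}\}$ for all $j,k,l$. Then
$$R^\star=\widetilde\Theta\Bigl(\sup_\varepsilon\min\Bigl\{\varepsilon\Lambda,\ \frac K\varepsilon+\varepsilon\,\mathrm{Cap}(\varepsilon)\Bigr\}\Bigr).$$

The condition holds with $\gamma=2^{-s}$ for $W_{kj}=(1+d(k,j))^{-s}$, for any metric $d$ and $s>0$. The maximizer also prescribes the fidelity of each arm. Arms with $y_k=0$ rely on transfer, arms with interior $y_k$ are trained directly, and arms at the upper limit are escalated to the verifier.

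For example, take $G$ equal clusters with full transfer inside each and none between them. Let $U(n)=n^{1-r}$ for a fixed $r\in(0,1)$. Then
$$R^\star=\widetilde\Theta\bigl(\sqrt{K\Lambda}+\min\{G^r\Lambda^{1-r},\sqrt{\lambda K\Lambda}\}\bigr).$$

### 5.3 Unknown learning curves

Now let every off-diagonal entry of $W$ equal $\alpha\in[0,1]$. Thus $\alpha=0$ is arm-local improvement and $\alpha=1$ is global fine-tuning. Let $T=\Lambda/K$. For $u\ge\sqrt T$, define
$$\delta_U(u)=\inf\{s>0:U(u/s)\le u\},$$
$$\theta_u(\alpha,U)=\min\Bigl\{1,\ \frac\lambda u,\ \delta_U(u),\ \bar U(\alpha\Lambda)\Bigr\},\qquad F_u(\alpha,U)=Ku+\Lambda\,\theta_u(\alpha,U).$$
Here $Ku$ is the regret accepted when the proxy is perfect. The last three terms of $\theta_u$ are the accuracies obtained from verification, direct training, and transfer from the leader.

**Theorem 5.4 (Regret frontier).**

(a) For each $u\ge\sqrt T$, NER with explicit plans has regret at most $6000\,\ell^4F_u(\alpha,U)$ for all $(\alpha,U)$, without knowing either.

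(b) For every policy there is a $u\ge\sqrt T$ such that, for all $(\alpha,U)$, its worst-case regret under $(\alpha,U)$ is at least $F_u(\alpha,U)/3072$.

(c) For $\alpha=0$ and each $u\ge\sqrt T$, an index policy has regret $O(F_u(0,U))$ for all $U$, with an absolute constant.

For fixed $\alpha$, the *price of an unknown certificate* is the infimum of the $\Gamma$ for which one policy has regret at most $\Gamma R^\star(\alpha,U)$ under every $U$.

**Corollary 5.5 (Price of an unknown certificate).** We have
$$R^\star(\alpha,U)=\widetilde\Theta\Bigl(\sqrt{K\Lambda}+\min\bigl\{\Lambda,\ \sqrt{\lambda K\Lambda},\ KU(\Lambda/K),\ \Lambda\bar U(\alpha\Lambda)\bigr\}\Bigr),$$
and the price is
$$\widetilde\Theta\Bigl(\max\Bigl\{1,\ \min\bigl\{\lambda^{1/4},\sqrt{T/\lambda}\bigr\},\ \min\bigl\{\lambda^{1/3},T^{1/4},\tfrac1{\alpha K}\bigr\}\Bigr\}\Bigr).$$
For $\alpha=0$, read $1/(\alpha K)=\infty$. In that case both statements hold with $\Theta$ in place of $\widetilde\Theta$.

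Two regimes show the effect of sharing.

| Regime | Price at $\alpha=0$ | Price at $\alpha\ge1/K$ |
|---|---|---|
| Large budget, $T\ge\lambda^{3/2}$ | $\Theta(\lambda^{1/3})$ | $\widetilde\Theta(\lambda^{1/4})$ |
| Expensive verifier, $\lambda\ge T$ | $\Theta(T^{1/4})$ | $\widetilde\Theta(1)$ |

In the second regime, transfer of strength $1/K$ already makes knowledge of the certificate unnecessary, up to logarithms.

**Remark 5.6 (Comparison with existing guarantees).** The bound for TACC needs a known arm-local certificate and a stability assumption. Our results need neither, and they have matching lower bounds. The TACC bound has fewer logarithms and depends on the realized trajectory, so we do not claim to dominate it on every instance. For $U\equiv C$ and $\lambda\ge T$, the mismatch term in Corollary 5.5 has order $\min\{\Lambda,KC,C/\alpha\}$. It interpolates between the rates $KC$ for attacks and $C$ for corruptions discussed by Wang et al. (2024).

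## 6 Conclusion

For improving proxies with a common accuracy ranking, one covering condition determines the achievable regret up to logarithms. The condition applies to shared improvement, multiple proxies and unknown certificates. Its solutions show that transfer reduces both the cost of training a proxy and the cost of not knowing how fast it learns.

**Limitations.** The factor $\ell^4$ is not optimized. The plans in Theorem 5.4 are explicit, but we do not claim that plans can be computed efficiently for every family. The model excludes certificates that worsen with training. Finally, Assumption 3.3 cannot simply be dropped. If one of two unit-cost fidelities is exact and the other arbitrary, and the learner does not know which, then querying both makes $2\sqrt{K\Lambda}$ coverable. Yet two fidelities that disagree about the best arm force linear regret.

## Appendix A. Notations

| Symbol | Meaning |
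|---|---|
| $N_t,\ C_t$ | Query counts and total cost after round $t$ |
| $c,\ \mathcal C,\ \beta_a^c$ | Certificate, family and mismatch bound |
| $\rho,\ \rho_0$ | Specification and its infimum over $\mathcal C$ |
| $S,\ \varepsilon,\ i,\ D$ | Contenders, scale, leader and duration |
| $J,\ \ell$ | Number of epochs and logarithmic factor; $1\le J\le\ell/3$ and $\ell\ge9$ |
| $T,\ u$ | Budget per arm and frontier parameter |

## Appendix B. Proof of the Main Result

### B.1 Proof of Theorem 5.1(i)

Fix $S,\varepsilon,i,D$ and abbreviate $\rho_0=\rho_0(S,\varepsilon)$. Let $p(x)$ denote the left side of (P2).

**The plan.** Consider the instance with standard Gaussian noise, no mismatch, and
$$\mu_i=\tfrac12+\tfrac\varepsilon2,\qquad\mu_k=\tfrac12\ \ (k\in S\setminus\{i\}),\qquad\mu_k=0\ \ (k\notin S).$$
Write $\mathbb P_0$ for the law of the policy's run on it. This is an $(S,\varepsilon)$-instance satisfying every certificate, so the regret is at most $\rho_0$.

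Let $\sigma$ be the first round with $C_\sigma>D/2$. Then $C_\sigma\le\Lambda$, and the regret through round $\sigma$ is at least $p(N_\sigma)/2$. By Markov's inequality, the event $E=\{p(N_\sigma)\le8\rho_0\}$ has $\mathbb P_0(E)\ge3/4$.

Take $X=N_{\sigma-1}\mathbf 1_E$ under $\mathbb P_0$. It satisfies (P1) and (P2) for $256\rho$. To verify (P3), fix $k\in S$ and $c$ with $256\rho(c,S,\varepsilon)\le\varepsilon D$.

**The alternative.** Shift $\mu_k$ by $d=\varepsilon$ if $k\ne i$, and by $d=-\varepsilon$ if $k=i$. For the sources $a$ of arm $k$, set
$$b_{t,a}=-d\,\mathbf 1\{\beta^c_a(N_{t-1})>\varepsilon\}.$$
This is an $(S,\varepsilon)$-instance in which arm $i$ has gap $\varepsilon/2$. Write $\mathbb P_1$ for its law.

To check (1), fix $a$ and $t$. Let $r\le t$ be the last round with $|b_{r,a}|>B_a(N_{r-1})$. If there is none, the left side of (1) is zero. Otherwise $B_a(N_{r-1})<\varepsilon<\beta_a^c(N_{r-1})$, so $\bar U_a(w_a\cdot N_{r-1})>\varepsilon$. Since $w_a\cdot N_r\le1+w_a\cdot N_{r-1}$ and $U_a(n)/n$ is nonincreasing, the left side of (1) is at most
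$$\varepsilon\,w_a\cdot N_r\le U_a(w_a\cdot N_r)\le U_a(w_a\cdot N_t).$$
Thus the alternative satisfies $c$.

On $E$, the cost through round $\sigma$ on arms other than $i$ is at most $8\rho_0/\varepsilon\le D/32$. Arm $i$ therefore receives cost at least $15D/32$, which causes regret at least $15\varepsilon D/64$ in the alternative. The expected regret there is at most $\varepsilon D/256$. Hence $\mathbb P_1(E)\le1/60$.

**Change of measure.** Let $E'\subseteq E$ be the event that, in addition, $N_{\sigma-1}$ does not $\varepsilon$-resolve $k$ under $c$. The means of $Y_t$ in the two instances differ by
$$d_t=d\,\mathbf 1\{I_t=k,\ \beta^c_{a_t}(N_{t-1})\le\varepsilon\}.$$
By (2) and the monotonicity of $\beta^c$, we have $\sum_{t<\sigma}d_t^2<1$ on $E'$.

Both events are determined by $(a_1,Y_1,\dots,Y_{\sigma-1},a_\sigma)$. On this history,
$$L=\frac{d\mathbb P_0}{d\mathbb P_1}=\exp\sum_{t<\sigma}\Bigl(-d_t\eta_t+\frac{d_t^2}2\Bigr),$$
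where $\eta_t$ is the noise under $\mathbb P_0$. The time $\sigma$ is bounded, and $d_t\mathbf 1\{t<\sigma\}$ is fixed before $\eta_t$ is drawn. So $L\exp(-\sum_{t<\sigma}d_t^2)$ has $\mathbb P_0$-mean one, which gives $\mathbb E_0[L\mathbf 1_{E'}]\le e$. By Cauchy–Schwarz,
$$\mathbb P_0(E')^2\le\mathbb E_0[L^{-1}\mathbf 1_{E'}]\,\mathbb E_0[L\mathbf 1_{E'}]\le e\,\mathbb P_1(E)\le\frac e{60}<\frac1{16}.$$
The plan therefore resolves $k$ with probability at least $3/4-1/4=1/2$. ∎

### B.2 Accuracy of replay

**Lemma B.1.** Condition on everything before a replay step. Suppose that the instance satisfies $c$, and that a source $a=(k,m)$ has $\beta_a^c(N)\le\varepsilon$ and $z_a\ge\varepsilon^{-2}$. Then $|\hat\mu_a-\mu_k|\le8\ell\varepsilon$ with probability at least $1-4e^{-\ell}$.

*Proof.* All sums are over the $n$ replay rounds.

*Sampling error.* Put $q=z_a/n$ and $f_t=\mu_k+b_{t,a}\in[0,1]$. The draw of $a_t$ is independent of the past, which determines $f_t$. For $|s|\le1/2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
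$$\mathbb E\bigl[e^{s\mathbf 1\{a_t=a\}Y_t}\mid\text{past}\bigr]\le1+q\bigl(e^{sf_t+s^2/2}-1\bigr)\le e^{qsf_t+3qs^2}.$$
Apply Markov's inequality with $s=\pm\varepsilon$. With probability at least $1-2e^{-\ell}$,
$$\Bigl|\hat\mu_a-\frac1n\sum_tf_t\Bigr|\le3\varepsilon+\frac{\ell}{\varepsilon z_a}\le(3+\ell)\varepsilon.\tag{4}$$

*Mismatch.* Let $g_t=(|b_{t,a}|-B_a(N_{t-1}))_+\in[0,1]$, so that $|b_{t,a}|\le\varepsilon+g_t$. Put $v=w_a\cdot z$. Then $v\ge z_a\ge\varepsilon^{-2}$. Also $w_a\cdot N\le Jv$, because $z\ge N/J$.

For adapted variables $\xi_t\in[0,1]$ with conditional means $\bar\xi_t$, each inequality in
$$\tfrac12\sum_t\bar\xi_t-\ell\le\sum_t\xi_t\le2\sum_t\bar\xi_t+\ell$$
fails with probability at most $e^{-\ell}$. This follows from $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, together with Markov's inequality.

Apply the lower bound to $w_a(a_t)g_t$, whose conditional mean is $vg_t/n$. Apply the upper bound to $w_a(a_t)$. With (1), they give
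$$\frac v{2n}\sum_tg_t-\ell\le U_a(1+w_a\cdot N+2v+\ell)\le\varepsilon\bigl(1+(J+2)v+\ell\bigr).$$
The last step uses $\bar U_a(w_a\cdot N)\le\varepsilon$. Since $1/v\le\varepsilon/2$ and $J+2\le\ell$,
$$\frac1n\sum_tg_t\le2\varepsilon(J+2)+\frac{4\ell}v\le4\ell\varepsilon.$$
Combining this with (4) bounds the total error by $(4+5\ell)\varepsilon\le8\ell\varepsilon$. ∎

### B.3 Proof of Theorem 5.1(ii)

We analyze all $J$ epochs without the budget cutoff, followed by a final stage of cost at most $\Lambda$. This can only increase the regret.

Let $j^\star=\lceil\log_2\bar\rho\rceil$, so that $\bar\rho\le2^{j^\star}<2\bar\rho$. If $j^\star\ge J$, then $\bar\rho>\Lambda/4$ and the claim is trivial. Assume $j^\star<J$.

**Step 1: the higher levels are correct.** Let $\mathcal E_h$ be the event that, at the start of every epoch $h'\le h$,
$$k^\star\in S_j\quad\text{and}\quad\max_{k\in S_j}\Delta_k\le64\ell\,2^{j-h'}\qquad\text{for all }j\ge j^\star.\tag{5}$$
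Epoch $J+1$ denotes the final stage. The event $\mathcal E_1$ always holds.

Assume $\mathcal E_h$ and take a running level $j\ge j^\star$. By (5), the pair $(S_j,\varepsilon_j)$ appears in the definition of $\bar\rho$. Hence
$$\rho_0(S_j,\varepsilon_j)\le\rho(c,S_j,\varepsilon_j)\le\bar\rho\le2^j=\varepsilon_j2^h.\tag{6}$$
By (P3), $x^j$ resolves a given $k\in S_j$ except with probability $2^{-\ell}$.

When it does, the sources of $k$ with $\beta_a^c(x^j)\le\varepsilon_j$ form an initial segment containing at least $\varepsilon_j^{-2}$ queries. So $a_{j,k}$ exists and belongs to that segment. Since $N\ge x^j$ and $z\ge x$, Lemma B.1 applies to $a_{j,k}$.

If all these estimates are accurate, step 5 keeps $k^\star$, and every survivor has gap at most $32\ell\varepsilon_j=64\ell\,2^{j-h-1}$. A non-running level $j\ge j^\star$ has either $S_j=\{k^\star\}$ or $j\ge h$, and (5) at $h+1$ is then immediate. Nesting preserves both conclusions. A union bound over epochs, levels and arms gives
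$$1-\mathbb P(\mathcal E_{J+1})\le5KJ^22^{-\ell}\le1/\Lambda.\tag{7}$$

**Step 2: regret of training.** Write $r(x)=\sum_k\Delta_k\,\mathrm{cost}_{\{k\}}(x)$. On $\mathcal E_h$, consider one copy $X$ of a plan at level $j$ in epoch $h$. By (P1) and (5), its queries inside $S_{j^\star}$ contribute at most
$$64\ell\,2^{j^\star-h}\cdot2^h\le128\ell\bar\rho.$$
These include all queries of the leader, which lies in every nonempty set. For the queries outside $S_{j^\star}$ there are two cases.

- If $j\ge j^\star$, then (5), (P2) and (6) bound their contribution by $64\ell\bar\rho$.
- If $j<j^\star$, they lie outside $S_j$. Either $X=0$ or $\rho_0(S_j,\varepsilon_j)\le2^j<\bar\rho$. So (P2) bounds their contribution by $\bar\rho$.

Thus $r(X)\le192\ell\bar\rho$. The extra queries of $a_{j,k}$ cost no more than the segment from which that source was chosen. There are at most $J$ running levels with $\ell$ copies each, so
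$$r(x)\le Q:=384J\ell^2\bar\rho.$$

**Step 3: regret of replay.** Let $Z_h$ be the pseudo-regret through epoch $h$. On $\mathcal E_h$, we have $r(N)\le Z_{h-1}+Q$. The conditional expected regret of replay is $r(z)\le2r(x)+2r(N)/J$, because $z\le2y$. The event $\mathcal E_h$ is determined before epoch $h$. Therefore, with $Z_0=0$,
$$\mathbb E[Z_h\mathbf 1_{\mathcal E_h}]\le\Bigl(1+\frac2J\Bigr)\bigl(\mathbb E[Z_{h-1}\mathbf 1_{\mathcal E_{h-1}}]+3Q\bigr).$$
Iterating and using $J\le\ell/3$ gives $\mathbb E[Z_J\mathbf 1_{\mathcal E_J}]\le3e^2JQ\le946\,\ell^4\bar\rho$.

On $\mathcal E_{J+1}$, the final stage adds at most $64\ell\,2^{j^\star-J-1}\Lambda\le128\ell\bar\rho$. Off this event the actual regret is at most $\Lambda$, which contributes at most $1$ by (7). The total is at most $1000\,\ell^4\bar\rho$. ∎

### B.4 Proof of Corollary 5.2

Take $\rho(S,\varepsilon)=\min\{2\varepsilon\Lambda,V(S,\varepsilon)\}$. If $\rho(S,\varepsilon)\le\varepsilon D$, then $\rho(S,\varepsilon)=V(S,\varepsilon)$, and a minimizer in the definition of $V$ satisfies (P1)–(P3). So $\rho$ is coverable. The choice $\varepsilon=1/2$ shows that $\Phi\ge1$. Theorem 5.1(ii) now gives the upper bound.

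Conversely, let a policy have worst-case regret $R>0$. By Theorem 5.1(i), the constant $256R$ is coverable. Fix $(S,\varepsilon)$ with $\varepsilon\Lambda\ge256R$. The plan with $D=256R/\varepsilon$ satisfies
$$\varepsilon\,\mathrm{cost}_S(X)+\mathrm{cost}_{[K]\setminus S}(X)\le512R.$$
The sum of $\ell$ independent copies resolves all of $S$ with probability at least $1-K2^{-\ell}>0$. Hence $V(S,\varepsilon)\le512\ell R$. All other pairs have $\varepsilon\Lambda<256R$, so $\Phi\le512\ell R$. ∎

## Appendix C. Proofs of the Explicit Rates

### C.1 Proof of Corollary 5.3

The argument is a finite version of the equilibrium-measure argument of potential theory (Landkof, 1972). By Corollary 5.2, it suffices to prove
$$\frac\gamma4\Bigl(\frac K\varepsilon+\varepsilon\,\mathrm{Cap}(\varepsilon)\Bigr)\le\max_SV(S,\varepsilon)\le2\Bigl(\frac K\varepsilon+\varepsilon\,\mathrm{Cap}(\varepsilon)\Bigr).$$
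Write $\tau=\tau(\varepsilon)$. If $\tau=0$, then $V(S,\varepsilon)=|S|/\varepsilon$ and we are done. Assume $\tau>0$.

*Upper bound.* Let $y$ maximize the capacity objective among feasible vectors supported on $S$, and put $\varphi=Wy/\tau$. For $k\in S$, the first-order conditions give
$$y_k>0\ \Rightarrow\ \varphi_k\le1,\qquad y_k<\lambda\varepsilon^{-2}\ \Rightarrow\ \varphi_k\ge1.$$
The objective value therefore lies between $\|y\|_1$ and $2\|y\|_1$. In particular, $\|y\|_1\le\mathrm{Cap}(\varepsilon)$.

Query each $k\in S$ at low fidelity $\lceil y_k\rceil+\varepsilon^{-2}$ times. If $y_k=\lambda\varepsilon^{-2}$, also query it $\varepsilon^{-2}$ times at high fidelity. By (3), this resolves $S$. It uses only arms of $S$ and costs at most $2\|y\|_1+2K\varepsilon^{-2}$.

*Lower bound.* Take $S=[K]$. For any arm $j$, choose $k$ in the support of $y$ to maximize $W_{jk}$. Then $W_{kl}\ge\gamma W_{jl}$ for every $l$ in the support. Hence $\varphi_j\le\varphi_k/\gamma\le1/\gamma$.

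If $x$ resolves all arms, (3) gives $\varepsilon^2x_k^H+(Wx^L)_k/\tau\ge1$ for every $k$. Multiplying by $y_k$ and summing yields
$$\tfrac12\mathrm{Cap}(\varepsilon)\le\|y\|_1\le\lambda\|x^H\|_1+x^L\cdot\varphi\le\mathrm{cost}(x)/\gamma.$$
Also $\mathrm{cost}(x)\ge K\varepsilon^{-2}$. Averaging the two lower bounds on $\mathrm{cost}(x)$ completes the proof. ∎

### C.2 Proof of Theorem 5.4(a) and (b)

**Part (a).** We show that $\rho=6F_u$ is coverable. Here $\rho_0=6Ku$, attained at $U=0$.

If some certificate qualifies in (P3), then $6Ku\le\varepsilon D\le\varepsilon\Lambda$. Thus $\varepsilon\ge u/T\ge1/u$, and so $u/\varepsilon\ge\varepsilon^{-2}$. Use the following deterministic plan:

- Query each arm of $S$ at low fidelity $\lceil u/\varepsilon\rceil$ times.
- If $\varepsilon\ge\lambda/u$, also query each arm of $S$ at high fidelity $\varepsilon^{-2}$ times.
- Query the leader at low fidelity $\lfloor D/2\rfloor$ more times.

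The first two items cost at most $3u/\varepsilon$ per arm, which gives (P1) and (P2).

A qualifying certificate has $\theta_u\le\varepsilon D/(6\Lambda)<\varepsilon$, so one of three cases holds.

- If $\theta_u=\lambda/u$, the high-fidelity queries resolve $S$.
- If $\theta_u=\delta_U(u)$, then $U(u/\varepsilon)\le u$. So $\bar U(u/\varepsilon)\le\varepsilon$, and the first item resolves $S$.
- If $\theta_u=\bar U(\alpha\Lambda)$, every clock is at least $\alpha D/2$. Since $U$ is nondecreasing, $\bar U(\alpha D/2)\le(2\Lambda/D)\,\bar U(\alpha\Lambda)\le\varepsilon$.

This proves (P3), and Theorem 5.1(ii) applies.

**Part (b).** Let $R(\alpha,U)$ be the worst-case regret of the policy. Its minimum $R_0$ is attained at $U=0$. Put $u=2048R_0/K$.

*Claim.* If $256R(\alpha,U)\le\varepsilon\Lambda$, then some count vector of cost at most $\Lambda$ $\varepsilon$-resolves some arm under $(\alpha,U)$ while spending at most $u/(2\varepsilon)$ on it.

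To see this, take the plan from Theorem 5.1(i) with $S=[K]$ and $D=\Lambda$. If the claim failed, (P3) would make the expected left side of (P2) exceed $\frac{K-1}2\cdot\frac u2\ge256R_0$, a contradiction.

We first check that $u\ge\sqrt T$. Choose a dyadic $\varepsilon\in(\frac1{4\sqrt T},\frac1{2\sqrt T}]$. If $256R_0>\varepsilon\Lambda$, then $u>8\varepsilon T>\sqrt T$. Otherwise the claim with $U=0$ gives $u/(2\varepsilon)\ge\varepsilon^{-2}$, and again $u\ge\sqrt T$.

Now fix $(\alpha,U)$ with $\theta_u>0$, and choose a dyadic $\varepsilon\in[\theta_u/4,\theta_u/2)$. Consider a count vector of cost at most $\Lambda$ and an arm on which it spends at most $u/(2\varepsilon)$. That arm has at most $u/(2\varepsilon\lambda)<\varepsilon^{-2}$ high-fidelity queries. Its clock is at most $n=\alpha\Lambda+u/(2\varepsilon)$. Since $2\varepsilon<\bar U(\alpha\Lambda)$ and $2\varepsilon<\delta_U(u)$,
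$$U(1+n)\ge\tfrac12U(1+\alpha\Lambda)+\tfrac12U\Bigl(\frac u{2\varepsilon}\Bigr)>\varepsilon(1+\alpha\Lambda)+\frac u2=\varepsilon(1+n).$$
So the arm is unresolved. By the claim, $R(\alpha,U)>\varepsilon\Lambda/256\ge\Lambda\theta_u/1024$. In all cases we also have $R(\alpha,U)\ge R_0=Ku/2048$. Hence $F_u\le3072R(\alpha,U)$. ∎

### C.3 Proof of Corollary 5.5

Put
$$\Psi=\sqrt T+\min\{T,\ \sqrt{\lambda T},\ U(T),\ T\bar U(\alpha\Lambda)\}.$$
We use two implications:
$$U(T)\le u\ \Rightarrow\ T\delta_U(u)\le u,\qquad U(T)>u\ \Rightarrow\ T\delta_U(u)\ge U(T).\tag{8}$$
The first follows by taking $s=u/T$ in the definition of $\delta_U$. For the second, every $s<U(T)/T$ satisfies $U(u/s)\ge U(T)\min\{1,u/(sT)\}>u$.

By (8) and $u+\lambda T/u\ge\sqrt{\lambda T}$, we have $F_u\ge K\Psi/2$ for every $u\ge\sqrt T$. The choice $u=\Psi$ gives $F_u\le2K\Psi$. Theorem 5.4 now gives the formula for $R^\star$. It also shows that the price is $\inf_u\sup_UF_u/(K\Psi)$, up to the stated factors.

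Write $u=g\sqrt T$ with $g\ge1$. We claim that, up to absolute constants,
$$\sup_U\frac{F_u}{K\Psi}\asymp\max\Bigl\{g,\ \min\Bigl\{\sqrt{\tfrac T\lambda},\tfrac{\sqrt\lambda}g\Bigr\},\ \min\Bigl\{\tfrac{\sqrt T}g,\tfrac\lambda{g^2},\tfrac1{\alpha K}\Bigr\}\Bigr\}.\tag{9}$$

*Upper bound.* Since $u/\Psi\le g$, it remains to bound $T\theta_u/\Psi$. Consider which term attains the minimum in $\Psi$.

- For $T$ or $T\bar U(\alpha\Lambda)$, the ratio is at most $1$.
- For $\sqrt{\lambda T}$, the bound $\theta_u\le\min\{1,\lambda/u\}$ gives the second term of (9).
- For $U(T)$ with $U(T)\le u$, (8) bounds the ratio by $g$.
- For $U(T)$ with $U(T)>u$, the ratio is at most $\min\{T/u,\lambda T/u^2\}$. It is also at most $\max\{1,1/(\alpha K)\}$, because $T\bar U(\alpha\Lambda)\le U(T)\max\{1,T/(1+\alpha\Lambda)\}$.

*Lower bound.* Three learning curves give the three terms.

- The curve $U=0$ gives ratio $g$.
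- The curve $U(n)=n$ has $\theta_u=\min\{1,\lambda/u\}$ and $\Psi\le2\sqrt{\lambda T}$. It gives at least half the second term.
- The curve $U\equiv2u$ has $\delta_U(u)=\infty$, $\bar U(\alpha\Lambda)\ge\min\{1,u/(\alpha\Lambda)\}$ and $\Psi\le3u$. It gives at least a third of the last term.

The last two terms of (9) are nonincreasing in $g$. So the minimum over $g\ge1$ is attained at the least $g\ge1$ that is at least both of them. That value is the expression in the corollary. ∎

## Appendix D. An Index Policy without Logarithmic Loss

We prove Theorem 5.4(c). The bonuses are inversely proportional to the counts, as in Simchi-Levi et al. (2022). The analysis follows the pattern used for MOSS (Audibert and Bubeck, 2009).

Write $\delta=\delta_U(u)$. Since $u\ge1$, we have $\delta\le U(1)$ whenever $U(1)\le1$. Hence $\theta_u(0,U)=\min\{1,\lambda/u,\delta\}$. The two monotonicity properties of $U$ also give $U(n)\le u+\delta n$.

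**The policy.** Suppose first that $\lambda\le u$. After each low-fidelity query of arm $k$, add a high-fidelity query if needed, so that the low and high counts satisfy $n'_k=\lceil n_k/\lambda\rceil$. Using the ordinary empirical means, define
$$A_k^L=\hat\mu_k^L+\frac{2u}{n_k},\qquad A_k^-=\hat\mu_k^H-\frac\lambda u+\frac u{\lambda n'_k},\qquad A_k^+=\hat\mu_k^H+\frac T{un'_k}.$$
Query each arm once at low fidelity. Then repeatedly query, at low fidelity, an arm maximizing
$$A_k=\max\{A_k^-,\ \min\{A_k^L,A_k^+\}\}.$$
If $\lambda>u$, make no high-fidelity queries and use $A_k=A_k^L$. In both cases the cost spent on arm $k$ is at most $2n_k+u$.

**Regret decomposition.** Suppose that at all decision times
$$A_{k^\star}\ge\mu_{k^\star}-\Xi,\qquad A_k\le\mu_k+\zeta+Z_k/n_k\quad\text{for all }k,\tag{10}$$
with a constant $\zeta\ge0$ and random variables $\Xi,Z_k\ge0$. Whenever $k$ is selected by its index, $n_k\Delta_k\le n_k(\Xi+\zeta)+Z_k$. Applying this at the last selection of each arm gives
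$$R(\Lambda)\le2\Lambda(\mathbb E\,\Xi+\zeta)+2\sum_k(\mathbb EZ_k+1)+Ku.\tag{11}$$

**Concentration.** Let $\Sigma_n$ be the sum of the first $n$ noise terms of one source, or its negative. For $a,b>0$, Ville's maximal inequality for the nonnegative supermartingale $e^{2b\Sigma_n-2b^2n}$ gives
$$\mathbb P(\exists n:\Sigma_n\ge a+bn)\le e^{-2ab}.$$
Integrating in $a$ or in $b$ yields
$$\mathbb E\sup_n(\Sigma_n-bn)_+\le\frac1{2b},\qquad\mathbb E\sup_n\frac{(\Sigma_n-a)_+}n\le\frac1{2a}.$$

Use these bounds with $U(n)\le u+\delta n$ and $1/n_k'\le\lambda/n_k$. Each of the three indices then satisfies (10), with the following upper bounds.

| Index | $(a,b)$ used | $\mathbb E\,\Xi$ | $\zeta$ | $\mathbb EZ_k$ |
|---|---|---|---|---|
| $A^L$ | $(u,\ 1/u)$ | $\delta+1/(2u)$ | $\delta+1/u$ | $7u/2$ |
| $A^-$ | $(u/\lambda,\ \lambda/u)$ | $3\lambda/(2u)$ | $0$ | $3u/2$ |
| $A^+$ | $(T/u,\ \lambda/u)$ | $u/(2T)$ | $\lambda/u$ | $u/2+\lambda T/u$ |

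**Conclusion.** Let $\lambda\le u$. Since $A^-\le A\le\max\{A^-,A^+\}$, inequality (11) gives
$$R(\Lambda)=O(Ku+\Lambda\lambda/u).$$
Since $\min\{A^L,A^+\}\le A\le\max\{A^-,A^L\}$ and $\Lambda/u\le Ku$, it also gives
$$R(\Lambda)=O(Ku+\Lambda\delta).$$
For $\lambda>u$, the first row of the table alone gives the second bound, and $\lambda/u>1$. Finally, $R(\Lambda)\le\Lambda$ always holds. Taking the smallest of these bounds gives $R(\Lambda)=O(F_u(0,U))$. ∎
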